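\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\cbias}{\mathrm{cbias}}

\begin{document}
\title{How Small Can Homophily Bias Be? Optimal Rates for Two-Wave Peer Influence in Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McFowland and Shalizi bound the bias left in an estimate of peer influence after controlling for inferred latent locations. Their bound is exponential in the number of nodes $n$ for latent communities, and polynomial for continuous latent spaces. We determine how far any estimator with second moment at most $(5/4)^n$ can go, in a Gaussian linear model on a dense undirected network, observed at two waves of which the first precedes influence. With a known number $k\ge3$ of separated communities, not necessarily assortative, the minimax mean absolute bias given the labels is $\pi^{n+o(n)}$, where $\pi$ is the population share outside the two smallest communities. This exponent does not depend on how informative the ties are. When the shares and affinities range over an open set of such models, the ordinary minimax bias is $e^{-\Theta(n)}$. In a continuous space of dimension at least two, with a known polynomial link and a bounded location density, it is $e^{-\Theta(n\log n)}$, so the two settings change places. One construction gives all the upper bounds. It has bounded variance, takes $O(n^2)$ operations, and estimates no locations.
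\end{abstract}

\section{Introduction: What Limits the Removal of Homophily Bias}

Friends behave alike. They may influence each other, or they may have become friends because of traits which also drive their behavior. When those traits are unobserved, the two explanations are in general confounded \citep{ST}. \citet{MS} proposed a way out for networks that follow a stochastic block model or a continuous latent space model: infer each node's latent location from the ties, and include it in the regression. They bound the remaining bias by the uncertainty about the locations. Communities can be recovered exactly, and their bound for block models is exponential in $n$. Continuous locations cannot, and their bound for latent spaces is polynomial.

This suggests that bias is the price of not knowing the locations, and that discrete attributes are therefore easier to adjust for than continuous ones. To test that reading one needs lower bounds over all estimators. We know of none for this problem.

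In this paper we give such bounds, and estimators which meet them, for two waves of a Gaussian linear model on a dense network. Neither part of the reading survives. For $k\ge3$ separated communities, the best bias given the labels is, up to a factor $e^{o(n)}$, the probability that {\em two communities are absent from the sample}. For continuous locations in dimension at least two, with a bounded density and a known polynomial link, the best bias is $e^{-\Theta(n\log n)}$. This is below anything attainable on an open set of block models with $k\ge3$. The lower bounds exclude only estimators whose second moment exceeds $(5/4)^n$.

Section \ref{sec:setting} states the model and the two network classes. Section \ref{sec:results} gives the results, and \S\ref{sec:discussion} relates them to earlier work and lists their limits. Proofs are in \S\ref{sec:proofs}.

\section{Setting and Assumptions}
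\label{sec:setting}

The nodes have independent, identically distributed latent locations $C_1,\dots,C_n\in[-1,1]^d$. Given $C=(C_i)$, the ties $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $P_{ij}=w(C_i,C_j)$, and $A_{ii}=0$. Behavior is recorded at a baseline wave, $y_i$, and a follow-up wave, $Y_i$. Put $D_i=\sum_jA_{ij}$, $S_i=\sum_jA_{ij}y_j$ and $\bar y_i=S_i/D_i$, with $0/0=0$. We assume
\begin{align}
y_i&=\mu^TC_i+\xi_i, \label{eq:base}\\
Y_i&=\alpha_0+\alpha_1y_i+\beta\bar y_i+\gamma^TC_i+\epsilon_i, \label{eq:follow}
\end{align}
where the $\xi_i$ and $\epsilon_i$ are independent standard Gaussians, independent of $(C,A)$. Every coordinate of $\theta=(\alpha_0,\alpha_1,\beta,\gamma,\mu)$ lies in $[-1,1]$. We observe $(A,y,Y)$ and want the influence coefficient $\beta$. Equation \eqref{eq:follow} is one step of the structural equation of \citet{MS}, with network-irrelevant attributes absorbed into the noise.

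For a class $\mathcal M$ of network models and a possibly randomized estimator $\hat\beta$, define
\[
\bias(\hat\beta,\mathcal M)=\sup\big|\E\hat\beta-\beta\big|,\qquad
\cbias(\hat\beta,\mathcal M)=\sup\E\big|\E[\hat\beta\mid C]-\beta\big|,
\]
with suprema over $\mathcal M$ and $\theta$. The second measure does not let errors cancel across different samples of people, and $\bias\le\cbias$. We call $\hat\beta$ {\bf tame} on $\mathcal M$ if $\sup\E\hat\beta^2\le(5/4)^n$.

The letters $c$ and $K$ denote positive constants, which may depend on the class and change between lines. All bounds are for sufficiently large $n$.

\subsection{Discussion of the Criterion}

Bias matters here because a single dense network need not determine $\beta$. Suppose $\mu=0$ and $w\ge w_{\min}>0$. Even if $C$ is observed, the Kullback--Leibler divergence between influence $\beta$ and influence $0$ is
\[
\frac{\beta^2}{2}\sum_i\E\frac{\mathbf 1\{D_i>0\}}{D_i}\le\beta^2\sum_i\E\frac1{D_i+1}\le\frac{\beta^2}{w_{\min}}.
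\]
So no estimator is consistent throughout our classes, and bounded mean squared error is the best possible order. This is the collinearity studied in simultaneous models by \citet{HL} and \citet{WJ}. It means that the consistency statements of \citet{MS} need a further condition when there are two waves. If estimates from many independent networks are averaged, their variance disappears and their bias remains.

\subsection{The Latent Communities Setting}

Node $i$ has a label $\sigma_i\in\{1,\dots,k\}$, drawn with probabilities $\rho_1\ge\dots\ge\rho_k>0$, and $C_i$ is the unit vector $e_{\sigma_i}$. The link is a symmetric affinity matrix $w$ with entries in $(0,1)$. We take $k\ge3$ to be known, and write
\[
\pi=1-\rho_{k-1}-\rho_k\ge1/3 .
\]
Fix $0<\eta\le1/10$. The {\bf separated} class $\mathcal W_\eta$ consists of the matrices with entries in $[\eta,1-\eta]$ in which any two rows differ by at least $\eta$ in at least two columns. It contains the {\bf assortative} class $\mathcal A_\eta$, whose matrices have entries in $[\eta,1-\eta]$ and $\min_aw_{aa}\ge\max_{a\ne b}w_{ab}+\eta$.

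The bound of \citet{MS} is of the order of the probability of mislabeling a node. Consider equal shares, with affinity $p$ within communities and $q$ between them. Even when all other labels are revealed, Chernoff's theorem shows that the best guess at one label fails with probability
\begin{equation}
\Big(1-\frac2k+\frac2k\Big[\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big]\Big)^{n+o(n)}. \label{eq:chernoff}
\end{equation}
Better community detection cannot take their bound below this.

\subsection{The Continuous Latent Space Setting}

Let $d\ge2$ and $w(x,x')=\psi(\|x-x'\|^2)$. Here $\psi$ is a known polynomial which, on $[0,4d]$, is strictly decreasing with values in $(0,1)$. Fix $L\ge2$. The class $\mathcal S$ allows every location distribution $F$ whose density, relative to the uniform distribution on $[-1,1]^d$, is at most $L$. These models have a smooth link, a bounded logit and compact support, as required in Theorem 2 of \citet{MS}.

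\section{Limits on the Control of Confounding}
\label{sec:results}

We begin with the upper bounds. Write $\E_*$ for expectation given $(C,y)$. Let $T$ be an ordered tuple of $R\ge2$ distinct nodes. Call its first node $i$ the ego, and put $D_T=\sum_{j\in T}A_{ij}$ and $S_T=\sum_{j\in T}A_{ij}y_j$. A {\bf probe} is a fixed function $u_T$ of the ties and baseline behaviors inside $T$ such that, throughout the model class,
\[
|u_T|\le1,\qquad |u_TS_T|\le1,\qquad \E_*[u_T]=\E_*[u_TD_T]=0 .
\]
Let $m_T=\E_*[u_TS_T]$. The {\bf strength} $U$ of the probe is the average of $m_T$ over all tuples.

A probe is an instrument which is valid for every configuration of the locations. The usual instrumental-variables ratio would still be biased, because its denominator is random. We avoid the division by weighting probes sequentially, so as to steer the denominator to one. Let $g_i=\alpha_0+\alpha_1y_i+\gamma^TC_i$, $M^2=1+n^{-1}\sum_i(g_i^2+y_i^2)$, and $\tau=n^{-1/4}$.

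\begin{lemma}\label{lem:steer}
From any probe one can build a randomized estimator $\hat\beta$, using $O(n^2)$ arithmetic operations, with
\[
\E_*\hat\beta=\beta(1-r),\qquad \E_*\hat\beta^2\le KM^2/\max(U,\tau)^2 .
\]
Here $0\le r\le17n^{1/4}$ always, and $r\le Ke^{-cn^2U^2}$ whenever $U\ge\tau$.
\end{lemma}

The estimator is exactly unbiased when there is no influence. Otherwise nearly all of its bias comes from samples of nodes on which the probe is weak.

The lower bounds show that certain samples defeat every estimator. They rest on an identity which trades the response of node 1 to node 2 for a change in those nodes' tie probabilities. Given a symmetric matrix $P$ with entries in $(0,1)$, let $P^{t,z}$ be the symmetric matrix obtained by replacing
\[
P_{12}\ \text{with}\ z,\qquad P_{1l}\ \text{with}\ \frac{tP_{1l}}{1-P_{1l}+tP_{1l}}\quad(l\ge3).
\]
Put $\lambda_t(P)=P_{12}\prod_{l\ge3}(1-P_{1l}+tP_{1l})$, which lies in $[0,1]$ for $t\in[0,1]$. Write $\E_P$ for expectation over independent ties with means $P$.

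\begin{lemma}\label{lem:identity}
For every function $h$ of the network and every $t_0\in[0,1]$,
\[
\E_P\Big[h\,\frac{A_{12}}{D_1}\Big]=\int_{t_0}^1\lambda_t(P)\,\E_{P^{t,1}}[h]\,dt+\E_P\Big[h\,\frac{A_{12}t_0^{D_1}}{D_1}\Big].
\]
\end{lemma}

For a suitable $h$, the left side measures how an estimator responds to influence. The integrand measures how it responds to pure homophily when nodes 1 and 2 each have a latent type of their own. An unbiased estimator would have to respond to the first and ignore the second.

\subsection{Limits with Latent Communities}

Giving two nodes their own types takes two otherwise unused communities. This turns out to be exactly the obstruction.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:base}--\eqref{eq:follow}, and fix $k\ge3$, $\rho$ and $0<\eta\le1/10$.
\begin{enumerate}
\item[(a)] There is an estimator, depending on the model only through $k$ and using $O(n^2)$ operations, which has bounded second moment on $\{\rho\}\times\mathcal W_\eta$ and satisfies
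\[
\cbias(\hat\beta,\{\rho\}\times\mathcal W_\eta)\le\pi^ne^{o(n)} .
\]
Both bounds are uniform over $\rho$ with $\rho_k$ bounded away from zero.
\item[(b)] Every estimator which is tame on $\{\rho\}\times\mathcal W_\eta$ has
\[
\cbias(\hat\beta,\{\rho\}\times\mathcal W_\eta)\ge cn^{-12}\pi^n .
\]
\item[(c)] Every estimator which is tame on $\{\rho\}\times\mathcal A_\eta$ has
\[
\cbias(\hat\beta,\{\rho\}\times\mathcal A_\eta)\ge cn^{-12}e^{-11\sqrt\eta\,n}\pi^n .
\]
\end{enumerate}
\end{theorem}

For equal shares the optimal rate is $(1-2/k)^{n+o(n)}$. This is what \eqref{eq:chernoff} becomes at $p=1$, $q=0$. Thus noisy ties permit the rate that the mislabeling bound would give only for noiseless ones. For the network parameters simulated by \citet{MS} ($k=4$, $p=0.75$, $q=0.25$), the base of the exponential falls from about $0.933$ to $0.5$. Part (c) shows that the optimal exponent on the assortative class tends to the same value as $\eta\to0$.

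Ordinary bias allows cancellation across samples. If the shares are unknown, this cannot change the order.

\begin{theorem}\label{thm:open}
Assume \eqref{eq:base}--\eqref{eq:follow} and $k\ge3$. Let $\mathcal M$ be any nonempty open set of pairs $(\rho,w)$, in the product of the simplex and the symmetric matrices. Every estimator which is tame on $\mathcal M$ has $\bias(\hat\beta,\mathcal M)\ge e^{-Kn}$.
\end{theorem}

The set $\mathcal M$ may be an arbitrarily small neighborhood of a strongly assortative model. So the exponential order in Theorem 1 of \citet{MS} cannot be improved, and no tame estimator is exactly unbiased. If the matrices in $\mathcal M$ lie in $\mathcal W_\eta$, Theorem \ref{thm:sharp}(a) gives a matching $e^{-cn}$, provided the shares are bounded away from zero.

{\em Note:} These bounds are a cost of the labels being latent. If the labels are observed, the bias can be made smaller than every exponential; see the end of the proof of Theorem \ref{thm:sharp}(a).

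\subsection{Limits with a Continuous Latent Space}

When locations have a bounded density, the analogue of losing communities is that most nodes crowd into a polynomially small region. That has probability $n^{-\Theta(n)}$.

\begin{theorem}\label{thm:space}
Assume \eqref{eq:base}--\eqref{eq:follow}, and let $\mathcal S$ be the continuous class above ($d\ge2$, known polynomial link, bounded density).
\begin{enumerate}
\item[(a)] There is an estimator, using $O(n^2)$ operations, with bounded second moment on $\mathcal S$ and $\cbias(\hat\beta,\mathcal S)\le n^{-cn}$.
\item[(b)] Every estimator which is tame on $\mathcal S$ has $\bias(\hat\beta,\mathcal S)\ge n^{-Kn}$.
\end{enumerate}
\end{theorem}

The proof of (a) works for any symmetric polynomial link with values in $(0,1)$, including dot-product links. The density bound is needed: if $F$ may have atoms, the proof of (b) gives $e^{-Kn}$.

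\section{Discussion}
\label{sec:discussion}

In both settings, the least attainable bias is set by the chance that the sampled nodes are too alike. The accuracy with which a node can be located does not enter.

The closest earlier results are the upper bounds of \citet{MS} and of \citet{NWP}. The latter treat random dot product graphs, obtain bias of order $1/n$ up to logarithms in the dense case, and propose a measurement-error correction. \citet{CP} give limit theory for regressions on estimated embeddings. The negative results of \citet{HL} and \citet{WJ} concern error due to collinearity, which is present without any latent confounding.

Several of our tools are borrowed. Probes are moment conditions in the sense of functional differencing \citep{Bon,BD}, and the tetrad in our community probe is the contrast used by \citet{Gra}. Sampling until a denominator reaches a fixed level is a classical device in sequential estimation \citep{LS}, and our weights resemble the predictable bets of \citet{WR}. That a singular point of a model can rule out unbiased estimation is known from \citet{HP}; see also \citet{AA}. Bounding bias by polynomial approximation is familiar from entropy estimation \citep{Pan}. What we add is the identity linking influence to homophily, the two probes, the steering rule, and the matching rates.

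The results have the following limits.
\begin{enumerate}
\item There are two waves, and the baseline is independent of the ties given the locations. Further waves supply other instruments, and our lower bounds do not cover them.
\item The exact exponent is for $\cbias$ on $\mathcal W_\eta$. For ordinary bias we determine only the order of the exponent. We prove no lower bound for $k=2$ or $d=1$.
\item The upper bounds average over the ties. They do not control bias conditional on $A$, which is the quantity appearing in the proofs of \citet{MS}.
\item Non-polynomial links, such as the logistic, remain open.
\item The constants are very poor. For $k=4$ the probe has 53 nodes. Our estimators establish what is possible asymptotically, and we do not propose them for data analysis.
\end{enumerate}

\section{Proofs}
\label{sec:proofs}

\subsection{Upper Bounds}

\begin{proof}[Proof of Lemma \ref{lem:steer}]
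All probabilities and norms in this proof are conditional on $(C,y)$.

\underline{Step 1: construction.}
Let $B=\lfloor n(n-1)/(2R^4)\rfloor$. Draw $T_1,\dots,T_{2B}$ independently and uniformly, and let $i_b$ be the ego of $T_b$. Call $T_b$ {\em kept} if it shares no pair of nodes with any earlier tuple, kept or not. For kept tuples set $u_b=u_{T_b}$ and $Z_b=u_{T_b}S_{T_b}$. For the others set $u_b=Z_b=0$. Define
\[
G_1=\frac1B\sum_{b\le B}Z_b,\qquad G_2=\frac1B\sum_{b>B}Z_b,\qquad \kappa=\frac{32}{B\max(G_1,\tau)} .
\]
Starting from $W_B=1$, put, for $b>B$,
\[
a_b=\tfrac12\min(\kappa,W_{b-1}),\qquad W_b=W_{b-1}-a_bZ_b .
\]
The estimator is
\[
\hat\beta=\sum_{b>B}a_bu_bD_{i_b}Y_{i_b}.
\]
It takes $O(n^2)$ operations. Since $|Z_b|\le1$, we have $0<W_b\le1+B\kappa/2\le17n^{1/4}$.

\underline{Step 2: the mean.}
We have $D_iY_i=g_iD_i+\beta S_i+D_i\epsilon_i$, and the last term contributes mean zero. Fix the tuples, suppose $T_b$ is kept, and condition on all ties not inside $T_b$. This fixes $a_b$, $D_{i_b}-D_{T_b}$ and $S_{i_b}-S_{T_b}$. By the definition of a probe, $a_bu_b(g_{i_b}D_{i_b}+\beta S_{i_b})$ then has mean $\beta a_bm_{T_b}$, as does $\beta a_bZ_b$. Hence
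\[
\E_*\hat\beta=\beta\,\E_*\sum_{b>B}a_bZ_b=\beta(1-r),\qquad r=\E_*W_{2B}.
\]

\underline{Step 3: the remainder.}
Suppose $U\ge\tau$. A random tuple shares a pair with a given one with probability at most $\binom R2^2/\binom n2\le R^4/(2n(n-1))$. So $T_b$ is kept with probability at least $1/2$. By symmetry this event is independent of $T_b$. Thus $G_1$ and $G_2$ have means in $[U/2,U]$.

Given the tuples, the $Z_b$ are independent, and Hoeffding's inequality applies. Changing one tuple changes the conditional mean of $BG_1$ or $BG_2$ by at most $2+2\binom R2$. Indeed, kept tuples share no pairs, so at most $\binom R2$ other tuples become kept and at most $\binom R2$ cease to be. The bounded-differences inequality therefore applies to these conditional means. Together the two inequalities show that
\[
\mathcal G=\{U/4\le G_1,G_2\le2U\}\quad\text{has probability at least}\quad1-Ke^{-cn^2U^2}.
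\]

Let $\Psi(x)=x/\kappa$ for $x\ge\kappa$, and $\Psi(x)=1+\log(x/\kappa)$ for $0<x\le\kappa$. This function is concave, with $\Psi'(x)=1/\min(\kappa,x)$. Hence $\Psi(W_b)\le\Psi(W_{b-1})-Z_b/2$. Also $\log(x/\kappa)\le\Psi(x)\le x/\kappa$, so
\[
W_{2B}\le\kappa\exp(1/\kappa-BG_2/2).
\]
On $\mathcal G$ we have $1/\kappa\le BU/16$ and $BG_2/2\ge BU/8$, so $W_{2B}\le\kappa e^{-BU/16}$. Off $\mathcal G$ use $W_{2B}\le17n^{1/4}$. Since $n^2U^2\ge n^{3/2}$ and $U\le1$, this gives $r\le Ke^{-cn^2U^2}$. The same split shows that
\begin{equation}
\|\kappa\|_4\le\frac{K}{B\max(U,\tau)}, \label{eq:kappa}
\end{equation}
which is immediate when $U<\tau$.

\underline{Step 4: the second moment.}
Let $H_i=\sum_{b>B:\,i_b=i}a_bu_b$, so that $\hat\beta=\sum_iH_iD_iY_i$. The number $n_i$ of terms in $H_i$ is binomial with mean $B/n\ge1$, and is independent of $\kappa$. Condition on the tuples and on the ties in the kept tuples among the first $B$. Then $H_i$ is a martingale sum with $n_i$ increments bounded by $\kappa$. Azuma's inequality gives $\E_*H_i^4\le K\E_*[\kappa^4n_i^2]$, so $\|H_i\|_4\le K\|\kappa\|_4\sqrt{B/n}$.

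Put $g_{ij}=g_i+\beta y_j$ and $s_i^2=\sum_jg_{ij}^2$, so $\sum_is_i^2\le2n^2M^2$. Decompose
\[
D_iY_i=\bar v_i+v_i+D_i\epsilon_i,\qquad \bar v_i=\sum_{j\ne i}P_{ij}g_{ij},\quad v_i=\sum_{j\ne i}(A_{ij}-P_{ij})g_{ij}.
\]
Here $\bar v_i^2\le ns_i^2$ and $\|v_i\|_4\le Ks_i$. The terms $a_bu_b\bar v_{i_b}$ are martingale differences, and each $i_b$, $b>B$, is uniform and independent of $\kappa$. This gives the first bound below. The second is H\"older's inequality, and the third uses independence of the noise:
\begin{align*}
\Big\|\sum_iH_i\bar v_i\Big\|_2^2&\le B\|\kappa\|_2^2\sum_is_i^2,\\
\Big\|\sum_iH_iv_i\Big\|_2&\le K\sum_i\|H_i\|_4\,s_i,\\
\Big\|\sum_iH_iD_i\epsilon_i\Big\|_2^2&\le n^2\sum_i\|H_i\|_2^2 .
\end{align*}
Each of the three norms is thus at most $K\|\kappa\|_4\sqrt B\,nM$. Now apply \eqref{eq:kappa} and $B\ge cn^2$.
\end{proof}

Since $\E M^4\le K$, Lemma \ref{lem:steer} and the Cauchy--Schwarz inequality give, for any $u_0>0$,
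\begin{equation}
\begin{aligned}
\E\big|\E[\hat\beta\mid C]-\beta\big|&\le17n^{1/4}\Pr(U<\tau)+Ke^{-cn^{3/2}},\\
\E\hat\beta^2&\le K\big(u_0^{-4}+n\Pr(U<u_0)\big)^{1/2}.
\end{aligned}\label{eq:reduce}
\end{equation}
It remains to find probes that are rarely weak. Write $\omega_v=1/(1+|y_v|)$ and $\Omega=\prod_{v\in T}\omega_v$, so that $\Omega\sum_{v\in T}|y_v|\le1$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
\underline{Step 1: the probe.}
The tuple begins with $k+1$ {\em core} nodes $i,i',j,j',l_1,\dots,l_{k-3}$. Define the tetrad
\[
X=A_{ij}A_{i'j'}(1-A_{ij'})(1-A_{i'j})-A_{ij'}A_{i'j}(1-A_{ij})(1-A_{i'j'}).
\]
List every pair of core nodes other than $\{i,i'\}$ and $\{j,j'\}$, and list it twice. For each entry $e=\{v,v'\}$ of the list, add three new nodes $s,s',s''$ to the tuple and put
\[
Q_e=(A_{vs}-A_{v's})(A_{vs'}-A_{v's'})A_{ss''}A_{s's''}.
\]
Let $u_T=\Omega\,\mathrm{sign}(y_j-y_{j'})\,X\prod_eQ_e$. The two boundedness conditions hold. The factors $X$ and $Q_e$ use disjoint sets of ties, so they are independent given $(C,y)$.

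Two core nodes must share a label. If a listed pair does, then two of the $Q_e$ have mean zero. Multiplying by one tie $A_{iv}$ leaves at least one of them independent of the other factors. So $u_T$, $u_TD_T$ and $u_TS_T$ all have mean zero.

Otherwise $\sigma_i=\sigma_{i'}$ or $\sigma_j=\sigma_{j'}$. Then the events $X=1$ and $X=-1$ have the same probability,
\[
\varphi=P_{ij}P_{i'j'}(1-P_{ij'})(1-P_{i'j})\ge\eta^4 .
\]
We have $X(A_{ij}+A_{ij'})=X$, and the other ties of $i$ are independent of $X$. So again $\E_*u_T=\E_*[u_TD_T]=0$, while $\E_*[X(A_{ij}y_j+A_{ij'}y_{j'})]=\varphi(y_j-y_{j'})$. Thus $u_T$ is a probe, and in both cases
\begin{equation}
m_T=\Omega\,\varphi\,|y_j-y_{j'}|\prod_e\E_*Q_e. \label{eq:mT}
\end{equation}

\underline{Step 2: a sum of squares.}
The right side of \eqref{eq:mT} is a function of labels and baselines, bounded by one in absolute value. Let $U'$ be its average over all $n^R$ tuples, repeats allowed. Then $|U-U'|\le R^2/n$.

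Put $\nu_x=n^{-1}\sum_{v:\sigma_v=x}\omega_v$. For a listed pair with labels $a,b$, the average of $\omega_s\omega_{s'}\omega_{s''}\E_*Q_e$ over its three added nodes is
\[
q_{ab}=\sum_{x'}\nu_{x'}f(x')^2\ge0,\qquad f(x')=\sum_x\nu_x(w_{ax}-w_{bx})w_{xx'} .
\]
So every choice of core nodes contributes a nonnegative amount to $U'$. Moreover,
\begin{equation}
f(a)-f(b)=\sum_x\nu_x(w_{ax}-w_{bx})^2. \label{eq:gap}
\end{equation}

\underline{Step 3: $k-1$ communities suffice.}
Let $0<\chi<1$ and $0<\zeta\le1/32$. Suppose $k-1$ communities, which we call large, each have at least $\chi n$ members. Call a community of size $m$ {\em spread} if fewer than $m/4$ of its members have $|y_v|>1/\zeta$, and fewer than $m/4$ have baselines within $\zeta$ of any one member's baseline. Given the labels, $\Pr(|y_v|>1/\zeta)\le\zeta$ and $\Pr(|y_v-x|\le\zeta)\le\zeta$ for all $x$. By a union bound, a large community fails to be spread with probability at most
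\begin{equation}
(m+1)2^m\zeta^{m/4-1}\le2n\zeta^{-1}(16\zeta)^{\chi n/4}. \label{eq:spread}
\end{equation}

Suppose all the large communities are spread. Each has $\nu_x\ge\nu:=\chi\zeta/4$. Any two of them differ by at least $\eta$ in two columns, and one of those columns belongs to a large community. So \eqref{eq:gap} gives $q_{ab}\ge\nu^3\eta^4/2$ for large $a\ne b$.

Choose $i,i'$ from one large community, $j,j'$ from a second with $|y_j-y_{j'}|>\zeta$, and one $l$ from each of the others. Require all these baselines to be at most $1/\zeta$ in absolute value. These choices make up a fraction at least $(\chi/2)^{k+1}$ of all cores. Hence
\[
U\ge c(\chi\zeta)^K-R^2/n,
\]
with constants depending only on $k$ and $\eta$.

\underline{Step 4: conclusion.}
Take $\zeta=1/\log n$ and $\chi=(\log\log n)^{-1/2}$. Then the last bound exceeds $\tau$, and \eqref{eq:spread} is smaller than every exponential. The probability that two communities each have fewer than $\chi n$ members is at most
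\[
\binom k2\binom{n}{\lceil2\chi n\rceil}\pi^{\,n-\lceil2\chi n\rceil}=\pi^ne^{o(n)}.
\]
So $\Pr(U<\tau)\le\pi^ne^{o(n)}$. Taking instead $\zeta=1/32$ and $\chi=\rho_k/2$ gives $\Pr(U<u_0)\le e^{-cn}$ for a constant $u_0>0$. Now apply \eqref{eq:reduce}.

If the labels are observed, the same argument applies to $\Omega\,\mathbf 1\{\sigma_j=\sigma_{j'}\}\,\mathrm{sign}(y_j-y_{j'})X$. This probe needs only one large community, and there always is one. That proves the note after Theorem \ref{thm:open}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:space}(a)]
\underline{Step 1: a determinant.}
Let $\mathcal F$ be the span of all functions $w(x,\cdot)$ and $w(x,\cdot)w(x',\cdot)$. It has finite dimension $N$. Choose a basis $f_1,\dots,f_N$ from among these functions.

Take an ego $i$ and a set $J$ of $N+1$ other nodes. Form a square matrix with columns indexed by $J$ and first row $(A_{ij})_{j\in J}$. For each $f_s$ add a row $(A_{vj})_{j\in J}$ or $(A_{vj}A_{v'j})_{j\in J}$, according to the form of $f_s$, using new nodes $v,v'$ each time. Let $X$ be the determinant.

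Given $C$ the entries are independent, so $\E_*X$ is the determinant of their means. Its $N+1$ rows are evaluations of functions in $\mathcal F$, so $\E_*X=0$. Since $X$ is linear in its first row,
\[
\E_*\Big[X\sum_{j\in J}A_{ij}t_j\Big]=\sum_{j\in J}t_jP_{ij}(1-P_{ij})\,\mathrm{cof}_j,
\]
where $\mathrm{cof}_j$ is the first-row cofactor in the matrix of means. For $t_j\equiv1$ this vanishes, because $w(C_i,\cdot)-w(C_i,\cdot)^2\in\mathcal F$. For $t_j=y_j$ it is a polynomial $m_0$ in the locations and baselines. The $f_s$ are linearly independent, so $\mathrm{cof}_j$ is not identically zero, and neither is $m_0$.

\underline{Step 2: fixing the sign.}
We now build an independent statistic whose mean is a nonnegative multiple of $m_0$. Write $w(x,x')=\phi(x)^T\Theta\phi(x')$, where $\phi$ lists $\ell$ linearly independent polynomials and $\Theta$ is invertible. Let $\mathcal D$ be the set of pairs whose ties appear in $X$. For each $e=\{v,v'\}\in\mathcal D$, add four new $\ell$-tuples of nodes $I_1,\dots,I_4$ and put
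\begin{align*}
V_e&=\det A_{I_2I_3}\det A_{I_3I_4}\det A_{I_4I_1},\\
L_e&=V_e\det A_{I_1I_2},\qquad N_e=V_e\,A_{vI_2}\,\mathrm{adj}(A_{I_1I_2})\,A_{I_1v'} .
\end{align*}
If $\Phi_s$ has rows $\phi(C_l)^T$, $l\in I_s$, then
\[
\E_*L_e=\Lambda_e:=(\det\Theta)^4\prod_{s=1}^4(\det\Phi_s)^2 .
\]
This polynomial is nonnegative and not identically zero. The minor of $P$ with rows $(v,I_1)$ and columns $(v',I_2)$ has order $\ell+1$, so it vanishes. That is,
\[
P_{vI_2}\,\mathrm{adj}(P_{I_1I_2})\,P_{I_1v'}=P_{vv'}\det P_{I_1I_2},
\]
and therefore $\E_*N_e=P_{vv'}\Lambda_e$.

Let $z(a)$ be the value of $X\sum_{j\in J}A_{ij}y_j$ when the ties in $\mathcal D$ equal $a\in\{0,1\}^{\mathcal D}$. Define
\[
\tilde z=\sum_az(a)\prod_{e\in\mathcal D}N_e^{a_e}(L_e-N_e)^{1-a_e}.
\]
The pairs $(L_e,N_e)$ use disjoint sets of ties, none of them in $\mathcal D$. So $\E_*\tilde z=m_0\prod_e\Lambda_e$. Also $X$ is independent of $\tilde z$ and the ties $A_{iv}$, $v\notin J$, jointly, and $|\tilde z|\le K\sum_{j\in J}|y_j|$. For a small constant $c_0$, it follows that $u_T=c_0\Omega^2X\tilde z$ is a probe, with
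\[
m_T=c_0\Omega^2\,\Pi,\qquad \Pi=m_0^2\prod_e\Lambda_e\ge0 .
\]

\underline{Step 3: the strength.}
For a fixed nonconstant polynomial $\Pi$ and a fixed log-concave probability density, $\Pr(|\Pi|\le t)\le Kt^{1/\deg\Pi}$ \citep{CW}. Uniformly over $\mathcal S$ and $\theta$, the density of $(C_v,y_v)$ is at most a constant times the product of the uniform and $N(0,2)$ densities. Markov's inequality gives $\Pr(\Omega^2\le\sqrt t)\le K\sqrt t$. Hence $\Pr(m_T\le t)\le Kt^c$ for all $t>0$, and so $\E e^{-m_T/t}\le Kt^c$.

Let $n'=\lfloor n/R\rfloor$. The strength $U$ is an average, over orderings of the nodes, of means of $m_T$ over $n'$ disjoint tuples. By Jensen's inequality and the independence of disjoint tuples,
\[
\Pr(U\le t)\le e^{n'}\E e^{-n'U/t}\le\big(e\,\E e^{-m_T/t}\big)^{n'}\le(Kt^c)^{n'}.
\]
Use this in \eqref{eq:reduce}, once with $t=\tau$ and once with $t=u_0$ a small constant.
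\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
When $A_{12}=1$ we have $1/D_1=\int_{t_0}^1t^{D_1-1}dt+t_0^{D_1}/D_1$. Multiplying the law of the network by $A_{12}\prod_{l\ge3}t^{A_{1l}}$ gives a product measure of total mass $\lambda_t(P)$. Its normalization has tie probabilities $P^{t,1}$.
\end{proof}

Averaging an estimator over its internal randomness and over relabelings of the nodes increases neither its second moment nor either measure of bias. So we take $\hat\beta$ to be deterministic and invariant under relabeling. Write $\E_0$ for expectation at $\theta=0$. There $(y,Y)$ is standard Gaussian and independent of $(C,A)$. Thus
\[
h(A)=\E_0[\hat\beta\,Y_1y_2\mid A]
\]
is the same function of the network in every model, and $h^2\le\E_0[\hat\beta^2\mid A]$. Under any exchangeable network law,
\begin{equation}
\E_0\Big[\hat\beta\sum_iY_i\bar y_i\Big]=n(n-1)\,\E\Big[h\,\frac{A_{12}}{D_1}\Big]. \label{eq:score}
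\end{equation}

We use three standard facts about polynomials of degree at most $m\ge1$. If $|f|\le1$ on $[-1,1]$, then $|f'|\le m^2$ there (Markov's inequality). For such $f$ and $x\ge1$, we have $|f(x)|\le\min\{(2x)^m,e^{m\sqrt{2(x-1)}}\}$ (Chebyshev's bound). Finally, a polynomial in a fixed number of variables which is bounded by one on a fixed nonempty open set has coefficients at most $e^{Km}$. It is therefore at most $e^{Km}$ on any fixed bounded set. We call this last fact extrapolation.

\begin{lemma}\label{lem:deriv}
Let $(C,A)$ have any joint law with $C_i\in[-1,1]^d$, let the behaviors follow \eqref{eq:base}--\eqref{eq:follow}, and let $\lambda=\lambda(C)\in[0,1]$. Suppose $\E_0\hat\beta^2\le4^n$ and $|\E[\lambda(\hat\beta-\beta)]|\le\Delta$ for all $\theta$. Then for all $\gamma,\mu\in[-1,1]^d$, both
\[
\E_0\Big[\lambda\Big(\hat\beta\sum_iY_i\bar y_i-1\Big)\Big]\quad\text{and}\quad
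\E_0\Big[\lambda\hat\beta\Big(\sum_iY_i\gamma^TC_i\Big)\Big(\sum_jy_j\mu^TC_j\Big)\Big]
\]
are at most $Kn^{10}(\Delta+e^{-n^2/2})$ in absolute value.
\end{lemma}

\begin{proof}
Consider three lines through $\theta=0$, indexed by $s$. On the first, $\beta=s$. On the other two, the coefficients of the locations are $(s\gamma,\pm s\mu)$. All remaining coefficients are zero. On each line let $f(s)=\E[\lambda(\hat\beta-\beta)]$, and let $\mathcal L_s$ be the Gaussian likelihood ratio against $\theta=0$. It is an entire function of $s$.

For complex $|s|\le1/n$, on the first line,
\[
\E_0|\mathcal L_s|^2=\E_0\exp\Big(|s|^2\sum_i\bar y_i^2\Big)\le(1-2/n)^{-n/2}\le4,
\]
since $\sum_i\bar y_i^2\le n\sum_jy_j^2$. On the other lines $\E_0|\mathcal L_s|^2\le\exp(2nd^2|s|^2)\le K$. By Cauchy--Schwarz, each $f$ extends analytically to $|s|<1/n$ and is bounded there by $K2^n$.

On $|s|\le1/(2n)$, the Taylor polynomial of degree $n^2$ is therefore within $K2^{n-n^2}\le e^{-n^2/2}$ of $f$. On the real part of this disc it is bounded by $\Delta+e^{-n^2/2}$. Markov's inequality, applied once or twice, bounds $|f'(0)|$ and $|f''(0)|$ by $4n^{10}(\Delta+e^{-n^2/2})$. The first quantity in the lemma is $f'(0)$ on the first line. The second is one quarter of the difference between the values of $f''(0)$ on the other two.
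\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Let $\Delta$ be the $\cbias$ of $\hat\beta$, and put $\Delta_1=n^{10}(\Delta\pi^{-n}+e^{-n^2/2})$. For any event $\mathcal E$ determined by the labels, and any $\lambda(C)\in[0,1]$,
\[
\big|\E[\lambda(\hat\beta-\beta)\mid\mathcal E]\big|\le\frac{\Delta}{\Pr(\mathcal E)},\qquad
\E_0[\hat\beta^2\mid\mathcal E]\le\frac{(5/4)^n}{\Pr(\mathcal E)} .
\]
Since $\pi\ge1/3$, Lemma \ref{lem:deriv} applies conditionally on any such event of probability at least $c\pi^n$.

\underline{Step 1: the estimator must respond to influence.}
Let $w^0\in\mathcal A_\eta$ have diagonal entries $0.9$ and other entries $0.8$. Let $\mathcal E_0$ be the event that all labels are at most $k-2$. It has probability $\pi^n$. Under $w^0$, Lemma \ref{lem:deriv} and \eqref{eq:score} give
\begin{equation}
\big|n(n-1)\E[hA_{12}/D_1\mid\mathcal E_0]-1\big|\le K\Delta_1. \label{eq:must}
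\end{equation}

\underline{Step 2: it must ignore homophily.}
Fix $a,b\le k-2$, $t\in[1/4,1]$ and $z\in\{0.3,0.4\}$. Let the symmetric matrix $w$ agree with $w^0$ on the first $k-2$ communities. For $x\le k-2$ set
\begin{gather*}
w_{k-1,x}=\frac{tw^0_{ax}}{1-w^0_{ax}+tw^0_{ax}},\qquad w_{kx}=w^0_{bx},\\
w_{k-1,k}=z,\qquad w_{k-1,k-1}=w_{kk}=0.1 .
\end{gather*}
The entries in the first line lie in $[0.5,0.9]$. So each of the last two rows differs from every other row by at least $0.1$ in both of the last two columns. Any two of the remaining rows differ by $0.1$ in their own columns. Hence $w\in\mathcal W_\eta$.

Let $\mathcal E_1$ be the event that $\sigma_1=k-1$, $\sigma_2=k$, and all other labels are at most $k-2$. It has probability $\rho_{k-1}\rho_k\pi^{n-2}$. Let $P$ be the matrix of tie probabilities under $w^0$ for the labels $(a,b,\sigma_3,\dots,\sigma_n)$. On $\mathcal E_1$, the tie probabilities under $w$ are exactly $P^{t,z}$. Apply Lemma \ref{lem:deriv} given $\mathcal E_1$, with $\lambda=\lambda_t(P)$, $\gamma=e_{k-1}$ and $\mu=e_k$. This yields
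\begin{equation}
\big|\E\big[\lambda_t(P)\,\E_{P^{t,z}}[h]\big]\big|\le K\Delta_1. \label{eq:ignore}
\end{equation}
The outer expectation is over $\sigma_3,\dots,\sigma_n$, which have the same law given $\mathcal E_1$ as given $\mathcal E_0$. The expectation is affine in $z$, so \eqref{eq:ignore} also holds at $z=1$, with a larger $K$.

\underline{Step 3: it cannot do both.}
Apply Lemma \ref{lem:identity} with $t_0=1/4$, and average over the labels given $\mathcal E_0$. By \eqref{eq:ignore}, the integral is at most $K\Delta_1$ in absolute value. All tie probabilities under $w^0$ are at least $0.8$, so $\E[16^{-D_1}\mid\mathcal E_0]\le4^{-(n-1)}$. Also $\E[h^2\mid\mathcal E_0]\le(15/4)^n$. By Cauchy--Schwarz, the remaining term is at most $2(15/16)^{n/2}$ in absolute value. Then \eqref{eq:must} gives $1\le Kn^2\Delta_1+o(1)$, and so $\Delta\ge cn^{-12}\pi^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
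Only Step 2 changes. Set $w_{k-1,k-1}=w_{kk}=0.9$; these entries play no role on $\mathcal E_1$. Multiply $w_{k-1,x}$ and $w_{kx}$, $x\le k-2$, by a factor $s$, keeping the weight $\lambda_t(P)$ as before. For $s\in[1/2,1-2\eta]$ the matrix lies in $\mathcal A_\eta$, so the analogue of \eqref{eq:ignore} holds.

The expectation there is a polynomial in $s$ of degree at most $2n$, and the interval has half-length at least $0.15$. Chebyshev's bound extends the inequality to $s=1$ at the cost of a factor $\exp(2n\sqrt{4\eta/0.15})\le e^{11\sqrt\eta\,n}$. Step 3 now gives the claim.
\end{proof}

For ordinary bias we cannot condition on the labels, so we extrapolate in the location distribution. For a link $w$, vectors $\gamma,\mu$, and a location distribution $F$, put
\begin{align*}
\Gamma_1(F)&=n(n-1)\E[hA_{12}/D_1]-1,\\
\Gamma_2(F)&=\E_0\Big[\hat\beta\Big(\sum_iY_i\gamma^TC_i\Big)\Big(\sum_jy_j\mu^TC_j\Big)\Big].
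\end{align*}
Each has the form $\int G\,dF^{\otimes n}$, where $G$ does not depend on $F$. Let $\Delta$ now be the ordinary bias of a tame estimator. Lemma \ref{lem:deriv} and \eqref{eq:score} show that, within the model class,
\begin{equation}
|\Gamma_1(F)|,\ |\Gamma_2(F)|\le\Delta_2:=Kn^{10}(\Delta+e^{-n^2/2}). \label{eq:gamma}
\end{equation}

\begin{lemma}\label{lem:three}
Fix $p\in(0,1)$ and a nonempty open set $O\subset(0,1)^3$. Suppose that for each $(p_1,p_2,z)\in O$ there are a link $w$, points $x_0,x_1,x_2$ and vectors $\gamma,\mu$ such that
\begin{enumerate}
\item[(i)] $w(x_0,x_0)=p$, $w(x_0,x_1)=p_1$, $w(x_0,x_2)=p_2$ and $w(x_1,x_2)=z$;
\item[(ii)] $\gamma^Tx_0=\gamma^Tx_2=\mu^Tx_0=\mu^Tx_1=0$ and $(\gamma^Tx_1)(\mu^Tx_2)\ge1/8$;
\item[(iii)] $|\Gamma_1(F)|,|\Gamma_2(F)|\le\Delta_3$ for every distribution $F$ on the three points.
\end{enumerate}
Then $\Delta_3\ge e^{-Kn}$.
\end{lemma}

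\begin{proof}
Let $H(p_1,p_2,z)$ be the mean of $h$ when the tie $\{1,2\}$ has probability $z$, the other ties of nodes 1 and 2 have probabilities $p_1$ and $p_2$, and all remaining ties have probability $p$. This is a polynomial of degree at most $2n$.

Give $x_1$ and $x_2$ masses $s_1$ and $s_2$. Then $\Gamma_2(F)$ is a polynomial in $(s_1,s_2)$ of degree at most $n$. By (ii), a configuration contributes only if both $x_1$ and $x_2$ are occupied. So the coefficient of $s_1s_2$ is
\[
n(n-1)(\gamma^Tx_1)(\mu^Tx_2)\,H(p_1,p_2,z).
\]
Extrapolation in $(s_1,s_2)$ gives $|H|\le e^{Kn}\Delta_3$ on $O$. Extrapolation from $O$ gives a bound of the same form on $[0,1]^3$.

Now apply Lemma \ref{lem:identity} with $P\equiv p$ and $t_0=0$. It shows that $|\Gamma_1(F_0)+1|\le n^2e^{Kn}\Delta_3$, where $F_0$ is the point mass at $x_0$. But $|\Gamma_1(F_0)|\le\Delta_3$ by (iii), and the claim follows.
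\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:open}]
The class contains the product of an open set of shares and an open box of matrices. Fix all entries other than $(w_{12},w_{13},w_{23})$, and let $O$ be the range of these three. Take $(x_0,x_1,x_2)=(e_1,e_2,e_3)$, $\gamma=e_2$ and $\mu=e_3$. For each $w$, the functions $\Gamma_1,\Gamma_2$ are polynomials in $\rho$ of degree at most $n$. By \eqref{eq:gamma} and extrapolation they are bounded by $e^{Kn}\Delta_2$ on the whole simplex. Lemma \ref{lem:three} gives $\Delta_2\ge e^{-Kn}$, and hence $\Delta\ge e^{-Kn}$, with larger constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:space}(b)]
Let $\Gamma$ be $\Gamma_1$ or $\Gamma_2$. Its integrand $G$ is a polynomial in the locations, of degree at most $m=2n\deg\psi+2$ in each coordinate.

Let $F$ be any distribution on the cube. Let $\ell_a$, $a\in\{0,\dots,m\}^d$, be the products of Legendre polynomials, orthonormal for the uniform distribution. They satisfy $|\ell_a|\le(2m+1)^{d/2}$. Put
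\[
f=\sum_a\Big(\int\ell_a\,dF\Big)\ell_a .
\]
This signed density has total mass one and satisfies $|f|\le J:=(2m+1)^{2d}$. It agrees with $F$ on all polynomials of degree at most $m$ in each coordinate.

For $|s|\le1/(4J)$, the density $1+s(f-1)$ lies between $1/2$ and $3/2$, so \eqref{eq:gamma} applies to it. The value of $\Gamma$ at this density is a polynomial in $s$ of degree at most $n$, and at $s=1$ it equals $\Gamma(F)$. By Chebyshev's bound,
\[
|\Gamma(F)|\le(8J)^n\Delta_2\le n^{Kn}\Delta_2\qquad\text{for every distribution $F$ on the cube.}
\]

For $a,b,b'\in(1/2,1)$ take, padding with zeros if $d>2$,
\[
x_0=0,\quad x_1=(a,0),\quad x_2=(b,b'),\quad\gamma=(b',-b),\quad\mu=(0,1).
\]
Condition (ii) of Lemma \ref{lem:three} holds. The map
\[
(a,b,b')\mapsto\big(\psi(a^2),\ \psi(b^2+b'^2),\ \psi((a-b)^2+b'^2)\big)
\]
is continuous and injective, so its image $O$ is open. Lemma \ref{lem:three}, with $p=\psi(0)$, gives $n^{Kn}\Delta_2\ge e^{-Kn}$. The term $e^{-n^2/2}$ in $\Delta_2$ is negligible on this scale. Hence $\Delta\ge n^{-Kn}$, with a larger $K$.
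\end{proof}

\end{document}
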